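# The Complexity of Integration over Noisy Level Sets

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine the cost of integrating over the zero level set of a function that is accessible only through noisy point evaluations. The level set is a closed $C^\alpha$ manifold of any codimension. The integrand is any smooth function of position, tangent plane, curvature and derivatives of curvature. We show that the optimal cost exponent can be read off from the Euler–Lagrange expression of the integral. It is attained by an adaptive multilevel algorithm which samples the first variation and never reconstructs the level set at the target accuracy. The algorithm needs no continuity of the function away from its zeros, and the matching lower bounds hold even for globally $C^\alpha$ functions. For plain Monte Carlo evaluations the exponent does not depend on the dimension. In particular, the area of a regular level set costs $\Theta(\varepsilon^{-\alpha/(\alpha-1)})$ if $1<\alpha<2$. If $\alpha>2$ it costs $\Theta(\varepsilon^{-2})$, the same order as a single function value.

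## 1 Introduction

This paper determines the work needed to compute integrals of the form

$$I(\mathcal L_0)=\int_{\mathcal L_0} g\big(x,P,\nabla P,\dots,\nabla^{r-1}P\big)\,d\mathcal H^m,\qquad \mathcal L_0=\{x\in D: f(x)=0\}.\tag{1.1}$$

Here $D\subset\mathbb R^d$ is a bounded domain and $\mathcal L_0$ is an $m$-dimensional manifold of class $C^\alpha$, $\alpha>r$. The matrix $P(x)$ is the orthogonal projection onto its tangent space, $\nabla$ is the tangential gradient, and $g$ is a known smooth function. The function $f$ is unknown, and spending work $M$ at a point gives its value with a random error of order $M^{-\beta}$.

The case $r=1$ covers the area of a failure boundary and integrals of a given quantity over it. The case $r=2$ covers bending energies and the curvature integrals used as shape statistics; see [13] for applications.

Croci, Haji-Ali and Powell [7] approximate a hypersurface $\mathcal L_0$ to symmetric-difference error $\varepsilon$ with work $\varepsilon^{-\frac{p+1}{p}(\frac1\beta+\frac{d-1}{\alpha})}$, when the noise has $p$ moments. Their talk [6] names integrals over the level set, and level sets of lower dimension, as the next problems. It also conjectures that smoothness away from the level set is irrelevant. Reconstruction is a costly route to (1.1): a small symmetric difference does not control area, and the reconstruction exponent necessarily grows with the dimension [3].

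Our contributions are the following.

- **The optimal exponent for every integrand.** To each $g$ with nonzero first variation we attach an explicit number $s\in[\min\{\alpha,2(\alpha-r)\},\alpha]$. With $\gamma=\alpha/\beta$, root mean square error $\varepsilon$ is reached with work of order
$$R(\varepsilon)=\begin{cases}\varepsilon^{-\gamma/s},&\gamma>2s,\\ \varepsilon^{-2}|\log\varepsilon|^2,&\gamma=2s,\\ \varepsilon^{-2(\gamma+m)/(2s+m)},&\gamma<2s.\end{cases}\tag{1.2}$$
This holds in every codimension, with one moment of the noise, provided $|f|$ is comparable to the distance from $\mathcal L_0$ (Theorem 3.3).
- **Matching lower bounds.** No randomized adaptive algorithm improves on (1.2), for any such $g$ (Theorem 4.3). The logarithm is necessary too, except in one case that we leave open, which requires $r\ge2$, $\beta>1/2$ and integer $\alpha$.
- **Dimension-free exponents for Monte Carlo evaluations.** For unbiased samples and $f$ differentiable at its zeros, the complexity is $\Theta(\varepsilon^{-2\alpha/s})$ with no logarithm, unless $\alpha$ equals the order of the first variation (Theorem 5.3). We also find the complexity of coarea integrals, which give densities and conditional expectations (Theorem 5.4).

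For Monte Carlo evaluations, in every dimension, these results give:

| Integral | Range | Optimal work |
|---|---|---|
| Weighted area | $\alpha>1$, $\alpha\ne2$ | $\varepsilon^{-\max\{2,\,\alpha/(\alpha-1)\}}$ |
| Willmore energy | $\alpha>2$, $\alpha\ne4$ | $\varepsilon^{-\max\{2,\,\alpha/(\alpha-2)\}}$ |
| Total scalar curvature, $m\ge3$ | $\alpha>2$ | $\varepsilon^{-2}$ |
| Coarea integral, $f\in C^\alpha$ | $\alpha>1$ | $\varepsilon^{-2\alpha/(\alpha-1)}$ |

The closest work on noisy surface integrals uses passively collected samples. Qiao [13] analyses plug-in estimators on density level sets through a first-variation expansion. Chen and Gao [4] show that a hypersurface integral needs at least $\varepsilon^{-2-1/\alpha}$ passive samples. Qiao's estimator attains this order under a smoothness condition that grows with $d$. For exact values of a parametrization, Werschulz and Woźniakowski [14] study deterministic complexity and show that no derivative is lost once the surface is $C^2$; see [5] for related superconvergence. For the volume of $\{f\le0\}$, which involves no derivatives, Giles and Haji-Ali [9] reach $\varepsilon^{-2}|\log\varepsilon|^2$. Our threshold $\alpha=2r$ is a dimension-free counterpart of the Bickel–Ritov threshold for integrated squared derivatives [2].

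We use several established tools: line searches followed by interpolation [3], multilevel Monte Carlo [8, 10], Bakhvalov's control variates and random bumps [1], and information with precision-dependent cost [12].

Section 2 gives the assumptions and the algorithm, and Section 3 analyses it. Section 4 proves the lower bounds. Section 5 treats Monte Carlo evaluations, and Section 6 concludes.

## 2 Problem Setup and Algorithm Overview

Fix integers $1\le m<d$ and $r\ge1$, and a real $\alpha>r$. Put $k=d-m$ and $n=\lceil\alpha\rceil-1\ge r$. The space $C^\alpha$ consists of functions with $n$ bounded derivatives, the last being Hölder continuous with exponent $\alpha-n\in(0,1]$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Constants hidden in $\lesssim$ and $\asymp$ may depend on $D$, $g$ and the fixed parameters, including $d$. They do not depend on $f$, the level or $\varepsilon$.

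**Assumption 2.1.** The set $\mathcal L_0$ belongs to the family $\mathcal M$ of nonempty compact sets $\Gamma\subset D$ with $\operatorname{dist}(\Gamma,\partial D)\ge\rho$ and the following property. For each $x\in\Gamma$, after a rigid motion taking $x$ to $0$, the part of $\Gamma$ in the product of open balls $B^m_\rho\times B^k_\rho$ is the graph of a function $u:B_\rho^m\to\mathbb R^k$ with $|Du|\le1/2$ and $\|u\|_{C^\alpha}\le A$.

**Assumption 2.2.** The function $f:D\to\mathbb R^k$ is Borel measurable and
$$\lambda^{-1}\operatorname{dist}(x,\mathcal L_0)\le|f(x)|\le\lambda\operatorname{dist}(x,\mathcal L_0),\qquad x\in D.$$

**Assumption 2.3.** A call with $x\in D$ and $M\in\mathbb N$ costs $M$. It returns an independent draw $\tilde f_M(x)$ from a law depending measurably on $(x,M)$. For fixed $\sigma,\beta\in(0,\infty)$,
$$\mathbb E|\tilde f_M(x)-f(x)|\le\sigma M^{-\beta}.$$

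*Remark 2.4.* The first two assumptions hold, with suitable constants, if $f\in C^\alpha(\bar D)$ has a nonempty zero set inside $D$ on which $Df$ has full rank. Scalar functions with lower-dimensional zero sets are included by padding with zeros. Our nondegeneracy condition is pointwise, and so is stronger than the measure condition in [7]. On the other hand, $f$ may be discontinuous everywhere off $\mathcal L_0$. Assumption 2.3 is the case $p=1$ of the noise model in [7], with independent calls, and it allows bias.

The *complexity* $\mathcal W(\varepsilon)$ is the infimum of the worst-case expected cost, over all randomized adaptive algorithms with $\|\hat I-I(\mathcal L_0)\|_2\le\varepsilon$ for every admissible $f$ and $\tilde f$. The parameters in the assumptions are known. As in [7], only calls are charged.

### 2.1 The First Variation

A *chart* is a smooth diffeomorphism $\Xi$ from an open subset of $\mathbb R^m\times\mathbb R^k$ onto an open subset of $D$. Over a graph $\{\Xi(y,w(y))\}$, the integral (1.1) becomes $\int\Phi(y,j^rw)\,dy$. Here $\Phi$ is smooth and $j^rw=(\partial^\mu w)_{|\mu|\le r}$. The Euler–Lagrange expression is

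$$\mathcal E[w]=\sum_{|\mu|\le r}(-1)^{|\mu|}\partial^\mu\Big[\frac{\partial\Phi}{\partial(\partial^\mu w)}(y,j^rw)\Big].$$

For smooth $w$ and smooth compactly supported $v$, with all the graphs inside the chart, integration by parts gives

$$\int\big(\Phi(y,j^r(w+v))-\Phi(y,j^rw)\big)\,dy=\int_0^1\!\!\int\mathcal E[w+\theta v]\cdot v\,dy\,d\theta.\tag{2.1}$$

By the chain rule, $\mathcal E$ is a finite sum of distinct monomials

$$c(y,j^rw)\prod_i\partial^{\mu_i}w_{l_i},\qquad|\mu_i|>r,\qquad\sum_i(|\mu_i|-r)\le r,\tag{2.2}$$

with smooth coefficients $c\not\equiv0$ and possibly empty products. Indeed, each differentiation raises the last sum by at most one.

We assume that $\mathcal E\not\equiv0$ in some chart. Otherwise $I$ is invariant under deformations, and the first step of Algorithm 1 below already determines it.

**Definition 2.5.** The *weight* of the monomial (2.2) is $\sum_i(|\mu_i|-\alpha)_+$. Let $\omega$ be the largest weight that occurs in any chart, and set
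$$s=\alpha-\omega,\qquad\gamma=\alpha/\beta.$$
Let $r_*\le2r$ be the highest order of a derivative of $w$ on which $\mathcal E$ depends in any chart, with $r_*=0$ if there is none.

Only finitely many weights are possible. Since $\alpha>r$, a positive weight is at most $r-(\alpha-r)$ by (2.2). Hence
$$0<\min\{\alpha,2(\alpha-r)\}\le s\le\alpha,$$
and $s=\alpha$ exactly when $r_*\le\alpha$.

**Example 2.6.**

- For a weight $g=g(x)$ that does not vanish identically on $D$, a Cartesian chart gives $\mathcal E=\nabla_wg-g\Delta w$ at points where $Dw=0$. So $r_*=2$ and $s=\min\{\alpha,2\alpha-2\}$.
- For the Willmore energy $\int|\mathbf H|^2$, the highest-order term at such points is a nonzero multiple of $\Delta^2w$. So $r_*=4$ and $s=\min\{\alpha,2\alpha-4\}$.
- For the total scalar curvature with $m\ge3$, the first variation is a multiple of the Einstein tensor contracted with the second fundamental form. So $r=r_*=2$ and $s=\alpha$.

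### 2.2 Local Approximation

We first write the unknown manifold as a graph over a known one. A *tube* consists of a smooth closed $m$-manifold $\mathcal N$, a smooth Euclidean vector bundle of rank $k$ over $\mathcal N$, and a smooth embedding $\Xi$ of its closed unit disc bundle into $D$. Points of the bundle are written $(y,t)$. We work in a fixed finite atlas of $\mathcal N$ with orthonormal frames, whose patches extend to slightly larger ones.

The tube *carries* $\Gamma$ if $\Gamma=\{\Xi(y,u(y)):y\in\mathcal N\}$ for a section $u$ with $|u|\le1/4$ and $\|u\|_{C^\alpha}\le A'$.

**Lemma 2.7.** *There are $A',\eta>0$ and finitely many tubes such that every subfamily of $\mathcal M$ of Hausdorff diameter at most $\eta$ is carried by one of them.*

*Proof.* Let $\Gamma_i\in\mathcal M$ converge to $\Gamma$ in Hausdorff distance, and let $x_i\in\Gamma_i$ tend to $x\in\Gamma$. Along a subsequence the rigid motions of Assumption 2.1 converge, and by Arzelà–Ascoli the graph functions converge in $C^1$. So $\Gamma\in\mathcal M$, and Hausdorff convergence in $\mathcal M$ implies local $C^1$ convergence of single graphs. By Blaschke's selection theorem, $\mathcal M$ is compact.

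Fix $\Gamma\in\mathcal M$. Approximate its normal spaces uniformly by a smooth field of $k$-planes $V_x$ defined near $\Gamma$. By the inverse function theorem and compactness, for small $\tau$ the map $(x,t)\mapsto x+\tau t$ is a $C^1$ embedding of $\{x\in\Gamma,\ t\in V_x,\ |t|\le1\}$ into $D$.

We use two facts from [11, Chapter 2]. A closed $C^1$ submanifold is a $C^1$ limit of smooth ones, and embeddings of a compact manifold form a $C^1$-open set. Replacing $\Gamma$ by a close enough smooth $\mathcal N$, with the same $V$ and $\tau$, therefore gives a tube. Its projection onto $\mathcal N$, restricted to $\Gamma$, is $C^1$-close to the inclusion of $\Gamma$ and is a diffeomorphism. So $\Gamma$ is the graph of a section with $|u|<1/4$.

By the first paragraph the same holds throughout a neighbourhood of $\Gamma$ in $\mathcal M$, with a uniform bound on the inverse differential of the projection. The inverse function theorem in $C^\alpha$ then bounds $\|u\|_{C^\alpha}$ uniformly there. Take a finite subcover of $\mathcal M$, and let $\eta$ be smaller than its Lebesgue number. ∎

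Fix a tube that carries $\mathcal L_0$, with section $u$. The map $\Xi$ is bi-Lipschitz, and $|t-u(y)|$ is a Lipschitz function that vanishes on the graph of $u$. Assumption 2.2 thus gives a uniform constant $\Lambda$ with

$$\Lambda^{-1}|t-u(y)|\le|f(\Xi(y,t))|\le\Lambda|t-u(y)|,\qquad|t|\le1.\tag{2.3}$$

For $\delta\le1\le z$, the value $|f(x)|$ can be estimated to within $\delta$, with failure probability $e^{-z}$, at cost $O(z\delta^{-1/\beta})$. To do so, take the median of $\lceil8z\rceil$ copies of $|\tilde f_M(x)|$ with $M=\lceil(4\sigma/\delta)^{1/\beta}\rceil$. The claim follows from Markov's and Hoeffding's inequalities.

The next lemma turns one moment of the noise into all moments of the root error.

**Lemma 2.8.** *For $y\in\mathcal N$ and $\delta\in(0,1]$ one can compute, at deterministic cost $O(\delta^{-1/\beta})$, a vector $Z_\delta(y)$ with $|Z_\delta(y)|\le1/2$ and*
$$\|Z_\delta(y)-u(y)\|_q\le C_q\delta\qquad\text{for every }q<\infty.$$

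*Proof.* Let $\varrho_j=2^{-j-2}$, let $j_*$ be the first index with $\varrho_{j_*}\le\delta$, and set $t_0=0$. At step $j<j_*$, take a $\varrho_j/(8\Lambda^2)$-net of bounded cardinality in the ball $|t-t_j|\le\varrho_j$. Estimate $|f(\Xi(y,t))|$ on the net to within $\varrho_j/(8\Lambda)$, with total failure probability $e^{-(j_*-j)^2}$. Let $t_{j+1}$ minimize the estimates. Return $Z_\delta=t_{j_*}$.

All these points have norm at most $\sum_j\varrho_j=1/2$. The cost is at most a constant times $\sum_{j<j_*}(j_*-j)^2\varrho_j^{-1/\beta}\lesssim\delta^{-1/\beta}$.

Suppose that $|t_j-u(y)|\le\varrho_j$ and step $j$ succeeds. By (2.3) some net point has $|f|\le\varrho_j/(8\Lambda)$. So the chosen point has $|f|\le3\varrho_j/(8\Lambda)$, and $|t_{j+1}-u(y)|\le\varrho_{j+1}$. If instead the first failure occurs at step $j$, the final error is at most $3\varrho_j$. Hence
$$\mathbb E|Z_\delta-u(y)|^q\le\varrho_{j_*}^q\Big(1+3^q\sum_{i\ge1}2^{iq}e^{-i^2}\Big).\qquad∎$$

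Fix $\varphi\in C_c^\infty(\mathbb R^m)$ with $\sum_{i\in\mathbb Z^m}p(i)\varphi(y-i)=p(y)$ for all polynomials $p$ of degree at most $n$. Such a function is obtained by blending the Lagrange interpolants on the blocks $i+\{0,\dots,n\}^m$ with a smooth translation-invariant partition of unity. Let $(\chi_\iota)$ be a smooth partition of unity for the atlas of $\mathcal N$, and let $h_\ell=2^{-\ell}h_0$. Define the smooth random sections

$$u_\ell(y)=\sum_\iota\chi_\iota(y)\sum_{i\in\mathbb Z^m}Z_{h_\ell^\alpha}(h_\ell i)\,\varphi(y/h_\ell-i).\tag{2.4}$$

Each inner sum uses the coordinates and frame of patch $\iota$. We take $h_0\le1$ so small that its contributing nodes lie in that patch. All node values are independent runs of Lemma 2.8.

The algorithm computes a node value only when it is first needed, and then stores it. Evaluating $u_\ell$ and its derivatives at one point therefore costs $O(h_\ell^{-\gamma})$. Computing all of $u_\ell$ costs $O(h_\ell^{-\gamma-m})$.

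**Proposition 2.9.** *For every $q<\infty$ and every $\mu$, uniformly in $y$,*
$$\|\partial^\mu(u_\ell-u)(y)\|_q\lesssim h_\ell^{\alpha-|\mu|}\quad(|\mu|\le n),\qquad\|\partial^\mu u_\ell(y)\|_q\lesssim h_\ell^{\alpha-|\mu|}\quad(|\mu|>n).$$

*Proof.* Let $U$ be one inner sum of (2.4), let $h=h_\ell$, and let $p$ be the Taylor polynomial of $u$ of degree $n$ at $y$. Then
$$\partial^\mu(U-p)(y)=h^{-|\mu|}\sum_i\big(Z_{h^\alpha}(hi)-p(hi)\big)(\partial^\mu\varphi)(y/h-i).$$
Boundedly many terms are nonzero. Each is $O(h^\alpha)$ in $L^q$, by Lemma 2.8 and Taylor's theorem. This proves the bounds for $U$. Changes of coordinates and frames, and multiplication by $\chi_\iota$, produce bounded linear combinations of derivatives of order at most $|\mu|$. So the bounds pass to $u_\ell$. ∎

*Remark 2.10.* In particular, $\mathcal L_0$ can be reconstructed to mean distance $\varepsilon$ with work $O(\varepsilon^{-1/\beta-m/\alpha})$, in any codimension and with no smoothness of $f$. This confirms the principle conjectured in [6] for nondegenerate level sets, though with a different algorithm.

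### 2.3 The Adaptive Algorithm

Let $\pi$ be a probability measure on $\mathcal N$ with smooth positive density. The integral (1.1) over the graph of a section $w$ with $|w|<1$ is the $\pi$-integral of a smooth function of $(y,j^rw)$. Multiply this function by a smooth cutoff with compact support in $\{|w|<1\}$. We choose the cutoff equal to one on a neighbourhood of the closure of the set of $r$-jets of carried sections.

This defines a functional $J(w)$ on all $C^r$ sections, with $J(u)=I(\mathcal L_0)$. Let $\mathcal G$ be its Euler–Lagrange expression relative to $\pi$. Put

$$v_\ell=u_\ell-u_{\ell-1},\qquad\Delta_\ell(y,\theta)=\mathcal G[u_{\ell-1}+\theta v_\ell](y)\cdot v_\ell(y).$$

Since $\mathcal N$ has no boundary, integration by parts as in (2.1) gives

$$J(u_\ell)-J(u_{\ell-1})=\int_0^1\!\!\int_{\mathcal N}\Delta_\ell\,d\pi\,d\theta.\tag{2.5}$$

The difference of the integrands of $J(u_\ell)$ and $J(u_{\ell-1})$ is in general of size $h_\ell^{\alpha-r}$. We will show that $\Delta_\ell$, which has the same integral, is of the smaller size $h_\ell^s$. For this reason the algorithm samples $\Delta_\ell$.

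Let $\ell_0$ and $L$ be the first levels with $h_{\ell_0}\le\varepsilon^{2/(2s+m)}$ and $h_L\le\varepsilon^{1/s}$. We take $\varepsilon$ small enough that $L>\ell_0$, and set

$$\Sigma=\sum_{\ell_0<\ell\le L}h_\ell^{s-\gamma/2},\qquad N_\ell=\big\lceil\varepsilon^{-2}\,\Sigma\,h_\ell^{s+\gamma/2}\big\rceil.\tag{2.6}$$

**Algorithm 1** (integration over a noisy level set).

1. Let $\eta'=\eta/(2\lambda(\lambda+2))$. Estimate $|f|$ to within $\eta'$ on a fixed finite $\eta'$-net of $D$, with total failure probability $\varepsilon^2$. Let $X$ be the set of net points with estimate at most $(\lambda+1)\eta'$. Choose a tube of Lemma 2.7 that carries every $\Gamma\in\mathcal M$ within Hausdorff distance $\eta/2$ of $X$.
2. Compute the whole coarse proxy $u_{\ell_0}$.
3. For $\ell_0<\ell\le L$, draw $N_\ell$ independent pairs $(Y_{\ell i},\theta_{\ell i})$ from $\pi\otimes\mathrm{Unif}[0,1]$, and evaluate $\Delta_\ell$ at them.
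4. Return
$$\hat I=J(u_{\ell_0})+\sum_{\ell_0<\ell\le L}\frac1{N_\ell}\sum_{i=1}^{N_\ell}\Delta_\ell(Y_{\ell i},\theta_{\ell i}),$$
clipped to a bounded interval containing $I(\mathcal M)$.

## 3 Complexity Analysis

### 3.1 Work Analysis

**Lemma 3.1.** *Every run of Algorithm 1 has cost $O(R(\varepsilon))$.*

*Proof.* Step 1 costs $O(|\log\varepsilon|)$. Whichever tube is chosen, the other steps cost at most a constant times
$$h_{\ell_0}^{-\gamma-m}+\sum_\ell N_\ell h_\ell^{-\gamma}\lesssim h_{\ell_0}^{-\gamma-m}+\varepsilon^{-2}\Sigma^2+h_L^{-\gamma}.$$
We have $h_{\ell_0}^{-\gamma-m}\asymp\varepsilon^{-2}h_{\ell_0}^{2s-\gamma}$ and $h_L^{-\gamma}\asymp\varepsilon^{-2}h_L^{2s-\gamma}$, and both are $O(\varepsilon^{-2}\Sigma^2)$. In the three cases of (1.2), $\Sigma$ is of order $h_L^{s-\gamma/2}$, $|\log\varepsilon|$ and $h_{\ell_0}^{s-\gamma/2}$ respectively. So $\varepsilon^{-2}\Sigma^2\asymp R(\varepsilon)$. ∎

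### 3.2 Error Analysis

**Lemma 3.2.** *Suppose that the tube carries $\mathcal L_0$, and let $w=u_{\ell-1}+\theta v_\ell$. For every $q<\infty$, uniformly in $y$ and $\theta\in[0,1]$,*
$$\|\mathcal G[w](y)\|_q\lesssim h_\ell^{-\omega},\qquad\|\Delta_\ell(y,\theta)\|_2\lesssim h_\ell^s.\tag{3.1}$$
*If $r_*<\alpha$, there is also a deterministic section $\mathcal G_0$, independent of $\ell$ and $\theta$, with*
$$\|\mathcal G[w](y)-\mathcal G_0(y)\|_q\lesssim h_\ell^{\alpha-n}.\tag{3.2}$$

*Proof.* Write $h=h_\ell$. The section $w$ satisfies the bounds of Proposition 2.9. Let $G$ be the event $|j^nw(y)-j^nu(y)|\le c$. We fix $c$ so small that, on $G$, the cutoff equals one near $j^rw(y)$. Markov's inequality gives $\mathbb P(G^c)\le C_zh^{z(\alpha-n)}$ for every $z<\infty$.

On $G$, the expression $\mathcal G[w](y)$ equals $\mathcal E[w](y)$ divided by the density of $\pi$, in a chart given by the tube. The coefficients in (2.2) are bounded there. Each factor $\partial^{\mu_i}w$ is $O(h^{-(|\mu_i|-\alpha)_+})$ in every $L^q$. Hölder's inequality and Definition 2.5 give $\|\mathcal G[w](y)\mathbb 1_G\|_q\lesssim h^{-\omega}$.

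The expression $\mathcal G$ also has the form (2.2) everywhere, with bounded coefficients. Hence $\|\mathcal G[w](y)\|_{2q}\lesssim h^{-r}$. By Cauchy–Schwarz, the contribution of $G^c$ is smaller than any power of $h$. This proves the first bound in (3.1). The second follows because $\|v_\ell(y)\|_4\lesssim h^\alpha$.

If $r_*<\alpha$, then $r_*\le n$, so on $G$ the value $\mathcal G[w](y)$ is a smooth function of $(y,j^nw(y))$. Let $\mathcal G_0(y)$ be its value at $j^nu(y)$. Lipschitz continuity and Proposition 2.9 give (3.2) on $G$. The event $G^c$ is again negligible. ∎

### 3.3 Total Cost Complexity

**Theorem 3.3.** *Under Assumptions 2.1–2.3, Algorithm 1 has root mean square error $O(\varepsilon)$ and cost $O(R(\varepsilon))$. Hence $\mathcal W(\varepsilon)\lesssim R(\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* Suppose that the estimates in step 1 are accurate. Every point of $\mathcal L_0$ is then within $\eta'$ of $X$. Every point of $X$ has $|f|\le(\lambda+2)\eta'$, and so lies within $\eta/2$ of $\mathcal L_0$. The chosen tube therefore carries $\mathcal L_0$. Because of clipping, the failure event adds only $O(\varepsilon^2)$ to the mean square error. We condition on a successful step 1.

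The integrand of $J$ is Lipschitz in $j^rw$, so $J(u_\ell)\to J(u)$ in $L^2$ by Proposition 2.9. By (2.5), (3.1) and Minkowski's inequality,
$$\|J(u)-J(u_L)\|_2\lesssim\sum_{\ell>L}h_\ell^s\lesssim\varepsilon.$$

Given all node values, the unclipped estimator has mean $J(u_L)$ and independent summands. Its expected conditional variance is at most a constant times
$$\sum_\ell\frac{h_\ell^{2s}}{N_\ell}\le\frac{\varepsilon^2}{\Sigma}\sum_\ell h_\ell^{s-\gamma/2}=\varepsilon^2.$$
Clipping does not increase the error. Lemma 3.1 and a rescaling of $\varepsilon$ complete the proof. ∎

## 4 Optimality

We encode bits in bumps on the level set, at many scales. Each bit will move $I$ in the same direction, whatever the other bits are. Reading a bit at a fine scale will require an expensive call.

### 4.1 A Family of Perturbations

Choose a chart in which the weight $\omega$ is attained, and let $\mathcal E^*$ be the sum of the monomials of that weight. Choose a smooth $w_1$ and a point, taken as $y=0$, with $\mathcal E^*[w_1](0)\ne0$. Let $w_0$ be the Taylor polynomial of $w_1$ of degree $\lfloor\alpha\rfloor$, and replace $\Xi(y,t)$ by $\Xi(y,t+w_0(y))$. This leaves all derivatives of positive weight unchanged.

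In the new chart, obtain $\mathcal P$ from $\mathcal E^*$ by setting $y$ and $j^nw$ to zero. Then $\mathcal P[w]$ is a polynomial in the derivatives of order greater than $n$. It is nonzero, as evaluation at $w_1-w_0$ shows. If $\omega=0$, then $\mathcal E$ depends only on derivatives of order at most $\lfloor\alpha\rfloor$, and so $\mathcal P[0]=\mathcal E[0](0)\neq0$.

For compactly supported $w$ write $\mathcal J(w)=\int(\Phi(y,j^rw)-\Phi(y,0))\,dy$.

**Lemma 4.1.** *There is $\psi\in C_c^\infty((0,1)^m;\mathbb R^k)$ with*
$$F(\psi):=\int_0^1\!\!\int\mathcal P[\theta\psi]\cdot\psi\,dy\,d\theta\ne0.$$

*Proof.* Put $\psi_h=h^\alpha\psi(\cdot/h)$. As $h\to0$ we have $j^n\psi_h\to0$, and so $h^\omega\mathcal E[\psi_h](hy)\to\mathcal P[\psi](y)$ uniformly. By (2.1), $h^{-s-m}\mathcal J(\psi_h)\to F(\psi)$. Applying (2.1) to a pair $\psi_h,\phi_h$ and taking the same limit gives
$$F(\psi+\phi)-F(\psi)=\int_0^1\!\!\int\mathcal P[\psi+\theta\phi]\cdot\phi\,dy\,d\theta.$$
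Suppose that $F\equiv0$. Differentiation at $\phi=0$ then gives $\mathcal P[\psi]=0$ on $(0,1)^m$ for every $\psi$. The derivatives of $\psi$ at an interior point are arbitrary, so $\mathcal P=0$. This is a contradiction. ∎

We need a smooth base function $f_0:\mathbb R^d\to\mathbb R^k$ with three properties:

- it equals $t$ near the origin of the chart;
- its derivative has full rank on its zero set;
- it is a nonzero constant outside a compact subset of the chart.

To build it, take a small ball with top point $0$ in the direction $t_1$ and flatten it near that point. Let the first component of $f_0$ be a defining function of this body which equals $t_1$ near $0$, is even in $(t_2,\dots,t_k)$, and equals one outside a larger ball. Let the other components be $t_2,\dots,t_k$ times a cutoff equal to one near the body. Also fix a smooth cutoff $\chi(t)\in[0,1]$, equal to one near $0$, such that $f_0=t$ for $t\in\operatorname{supp}\chi$ and small $y$.

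In this section $h_\ell=bK^{-\ell}$, with $b>0$ small and $K\ge2$ a large integer. Let $S$ be a finite set of consecutive levels. For $\ell\in S$, divide $[0,b)^m$ into cubes $Q=y_Q+[0,h_\ell)^m$, and give each cube a bit $\xi_Q\in\{0,1\}$. Set

$$v_Q(y)=a\,h_\ell^\alpha\,\psi\Big(\frac{y-y_Q}{h_\ell}\Big),\qquad u_\xi=\sum_Q\xi_Qv_Q,\qquad f_\xi=f_0-\chi(t)u_\xi(y).$$

We use three versions of this family.

- **(a)** $S$ is a single level, $a=1$, and $\psi$ is given by Lemma 4.1.
- **(b)** $\alpha\notin\mathbb N$, $S$ is arbitrary, $a=1$, and $\psi$ is given by Lemma 4.1.
- **(c)** $\omega=0$, $S$ is arbitrary, $a=b/|S|$, and $\psi$ satisfies $2c_0:=\int\mathcal P[0]\cdot\psi\,dy>0$.

In (a) and (b) we replace $g$ by $-g$ if necessary, so that $2c_0:=F(\psi)>0$. Let $I(\xi)$ be the integral (1.1) over the zero set of $f_\xi$.

**Lemma 4.2.** *One can fix $b$ and $K$, independently of $S$, so that the following hold. The functions $f_\xi$ are uniformly bounded in $C^\alpha(\mathbb R^d)$ and satisfy Assumptions 2.1 and 2.2 with uniform constants. Changing one level-$\ell$ bit from $0$ to $1$ increases $I(\xi)$ by an amount in*
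$$\big[\tfrac12c_0\,a\,h_\ell^{s+m},\ 4c_0\,a\,h_\ell^{s+m}\big].\tag{4.1}$$

*Proof.* Bumps on one level have disjoint supports. Hence $|j^nu_\xi|\lesssim b^{\alpha-n}$ and
$$|D^nu_\xi(y)-D^nu_\xi(y')|\lesssim a\sum_{\ell\in S}\min\{h_\ell^{\alpha-n},\,|y-y'|h_\ell^{\alpha-n-1}\}.$$
Each summand is at most $|y-y'|^{\alpha-n}$, which suffices in (a) and (c). In (b) we have $0<\alpha-n<1$, and the sum splits at $h_\ell\approx|y-y'|$ into two geometric series. Thus $u_\xi$ and $f_\xi$ are uniformly bounded in $C^\alpha$.

For small $b$, the zero set of $f_\xi$ is that of $f_0$ with its flat piece replaced by the graph of $u_\xi$. In a fixed neighbourhood of this piece $f_\xi=t-u_\xi(y)$. This gives the first claim, and also $I(\xi)=I(0)+\mathcal J(u_\xi)$.

For a cube $Q$ of level $\ell$, let $w$ be the part of $u_\xi$ from coarser levels, and put $d_Q=\mathcal J(w+v_Q)-\mathcal J(w)$. Adding the levels one at a time gives $\mathcal J(u_\xi)=\sum_Q\xi_Qd_Q$. Moreover, $d_Q$ depends only on the bits of the cubes that strictly contain $Q$.

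In case (a), $w=0$. In case (b), for $n<|\mu|\le2r$,
$$h_\ell^{|\mu|-\alpha}|\partial^\mu w|\lesssim\sum_{i\ge1}K^{-i(|\mu|-\alpha)}\lesssim K^{-(n+1-\alpha)}.$$
These constants, and the one in $|j^nw|\lesssim b^{\alpha-n}$, are independent of $b$ and $K$. In both cases, therefore,
$$h_\ell^\omega\,\mathcal E[w+\theta v_Q](y_Q+h_\ell y)\to\mathcal P[\theta\psi](y)\qquad\text{as }b\to0,\ K\to\infty,$$
uniformly in $S$, $\xi$, $Q$, $\theta$ and $y\in[0,1]^m$. In case (c), all derivatives of $w+\theta v_Q$ of order at most $\alpha$ are $O(b)$. Hence $\mathcal E[w+\theta v_Q]=\mathcal P[0]+O(b)$ on $Q$.

In each case, (2.1) lets us fix $b$ and $K$ so that $K^s\ge5$ and
$$c_0\,a\,h_\ell^{s+m}\le d_Q\le3c_0\,a\,h_\ell^{s+m}.$$
Changing $\xi_Q$ adds $d_Q$ and otherwise affects only the terms of the cubes inside $Q$. Their total change is at most
$$\sum_{\ell'>\ell}(h_\ell/h_{\ell'})^m\,2c_0\,a\,h_{\ell'}^{s+m}\le\frac{2c_0\,a\,h_\ell^{s+m}}{K^s-1}\le\tfrac12c_0\,a\,h_\ell^{s+m}.$$
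This proves (4.1). ∎

### 4.2 The Lower Bound

We call the class *large* if $1/\rho$, $A$ and $\lambda$ exceed suitable thresholds depending only on $g$, $\alpha$, $m$ and $D$. This ensures that it contains the functions used in the lower bounds. Some such condition is needed, since the class could otherwise be empty.

**Theorem 4.3.** *Let the class be large. Then, as $\varepsilon\to0$,*
$$\mathcal W(\varepsilon)\asymp R(\varepsilon),$$
*unless $\gamma=2s$, $s<\alpha$ and $\alpha\in\mathbb N$ all hold. In that case $\varepsilon^{-2}\lesssim\mathcal W(\varepsilon)\lesssim\varepsilon^{-2}|\log\varepsilon|^2$. The lower bounds hold even for $f$ bounded in $C^\alpha(\mathbb R^d)$ and evaluation errors bounded surely by $\sigma M^{-\beta}$.*

*Proof.* Theorem 3.3 gives the upper bounds. Consider an algorithm with error at most $\varepsilon$ and expected cost at most $W$. We may assume that $W$ is large.

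*Step 1: the evaluations.* Put $M_\ell=c_1(ah_\ell^\alpha)^{-1/\beta}$. Let $\tilde f_M$ be $f_\xi$ with all levels satisfying $M_\ell>M$ deleted. The deleted part is at most $2\|\psi\|_\infty c_1^\beta M^{-\beta}$, so Assumption 2.3 holds for small $c_1$.

A call of cost $M$ depends on at most one bit from each level with $M_\ell\le M$, namely that of the cube containing $y$. We reveal these bits to the algorithm, which can only help it. The $M_\ell$ grow geometrically, so their sum over the revealed levels is $O(M)$. If $n_\ell$ is the number of distinct level-$\ell$ bits revealed, then for every $\xi$,
$$\sum_{\ell\in S}M_\ell\,\mathbb E n_\ell\le CW.\tag{4.2}$$

*Step 2: two priors.* Suppose that $M_\ell\le W$ on $S$, and put $\tau_\ell=c_2(M_\ell/W)^{1/2}$ with $c_2\le1/4$. Under $\mathbb P_0$ let the bits be independent and fair. Under $\mathbb P_1$ let them be independent, with mean $1/2+\tau_\ell$ on level $\ell$.

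Each newly revealed bit contributes at most $4\tau_\ell^2$ to the Kullback–Leibler divergence between the laws of the transcript. By the chain rule and (4.2), that divergence is at most
$$\sum_\ell4\tau_\ell^2\,\mathbb E_0n_\ell\le4Cc_2^2\le1/8$$
for small $c_2$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Let $I_i=\mathbb E_iI(\xi)$. Level $\ell$ has $(b/h_\ell)^m$ bits, so (4.1) gives
$$I_1-I_0\gtrsim\sum_{\ell\in S}\tau_\ell\,a\,h_\ell^s.$$
Let $h_*$ be the largest width in $S$. By (4.1) and the Efron–Stein inequality, $I(\xi)$ has variance $O(a^2h_*^{2s+m})$ under both priors.

Compare $\hat I$ with the midpoint of $I_0$ and $I_1$. The total variation bound shows that $\mathbb P_i(|\hat I-I_i|\ge(I_1-I_0)/2)\ge3/8$ for some $i$. By the triangle inequality in $L^2(\mathbb P_i)$,
$$\varepsilon\ge cW^{-1/2}\sum_{\ell\in S}a\,h_\ell^sM_\ell^{1/2}-C\,a\,h_*^{s+m/2}.$$
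Since $M_\ell\ge c_1h_\ell^{-\gamma}$, the last term is at most half the first when $h_*\le c_3W^{-1/(\gamma+m)}$ with $c_3$ small. We have proved that

$$\varepsilon\gtrsim W^{-1/2}\sum_{\ell\in S}a\,h_\ell^sM_\ell^{1/2}\quad\text{whenever}\quad M_\ell\le W\ \text{ and }\ h_\ell\le c_3W^{-1/(\gamma+m)}\ \text{ on }S.\tag{4.3}$$

*Step 3: the choice of levels.* In family (a), the finest level allowed in (4.3) has $h_\ell\asymp W^{-1/\gamma}$, and the coarsest has $h_\ell\asymp W^{-1/(\gamma+m)}$. These two choices give
$$\varepsilon\gtrsim W^{-s/\gamma}\qquad\text{and}\qquad\varepsilon\gtrsim W^{-(2s+m)/(2\gamma+2m)}.$$
This proves all the claims except the logarithm.

Let $\gamma=2s$, and let $S$ consist of all levels with
$$W^{-1/(\gamma+m/2)}\le h_\ell\le c_3W^{-1/(\gamma+m)}.$$
Then $|S|\asymp\log W$. Use family (b) if $\alpha\notin\mathbb N$, and otherwise family (c) if $s=\alpha$. In the latter case $\beta=1/2$. In both cases $M_\ell\le W$ for large $W$, and $ah_\ell^sM_\ell^{1/2}=c_1^{1/2}$. So (4.3) gives $\varepsilon\gtrsim W^{-1/2}\log W$, and hence $W\gtrsim\varepsilon^{-2}|\log\varepsilon|^2$. ∎

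## 5 Monte Carlo Evaluations

The evaluations used in Section 4 are biased. We now consider plain sample averages.

**Assumption 5.1.** The value $\tilde f_M(x)$ is the average of $M$ fresh independent samples, each with mean $f(x)$ and mean square deviation at most $\sigma^2$. For a fixed $0<\kappa\le\min\{1,\alpha-1\}$ and each $x\in\mathcal L_0$, there is a matrix $Df(x)$ with
$$|f(x')-Df(x)(x'-x)|\le\lambda|x'-x|^{1+\kappa},\qquad x'\in D.$$

Assumption 2.3 then holds with $\beta=1/2$. Continuity off $\mathcal L_0$ is still not required. In a tube that carries $\mathcal L_0$,

$$f(\Xi(y,t))=B(y)(t-u(y))+O(|t-u(y)|^{1+\kappa}).\tag{5.1}$$

By (2.3), $B(y)$ lies in the compact set $\mathcal B$ of $k\times k$ matrices with singular values in $[\Lambda^{-1},\Lambda]$. Put $\nu=1+\kappa/2$.

### 5.1 Geometric Integrals

One Newton step makes the bias of the root estimate much smaller than its standard deviation.

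**Lemma 5.2.** *For $\delta\le1/4$ one can compute, at cost $O(\delta^{-2})$, a vector $T_\delta(y)$ with*
$$\|T_\delta(y)-u(y)\|_2\lesssim\delta,\qquad|\mathbb ET_\delta(y)-u(y)|\lesssim\delta^\nu.$$

*Proof.* Let $Z=Z_\delta(y)$ and $M=\lceil\delta^{-2}\rceil$. Form the matrix with columns $\delta^{-1/2}\tilde f_M(\Xi(y,Z+\delta^{1/2}e_i))$, and let $\hat B$ be a nearest point to it in $\mathcal B$. By (5.1) and Lemma 2.8,
$$\|\hat B-B\|_2\lesssim\delta^{1/2}+\delta^{\kappa/2}\lesssim\delta^{\kappa/2}.$$
Using a fresh call, set $T_\delta=Z-\hat B^{-1}\tilde f_M(\Xi(y,Z))$. The first bound follows from (2.3), Lemma 2.8 and the boundedness of $\hat B^{-1}$. The last call is unbiased, so
$$\mathbb E[T_\delta-u\mid Z,\hat B]=\hat B^{-1}(\hat B-B)(Z-u)+O(|Z-u|^{1+\kappa}).$$
Cauchy–Schwarz gives the second bound. ∎

**Theorem 5.3.** *Under Assumptions 2.1, 2.2 and 5.1, for a large class and $\alpha\ne r_*$, the complexity of (1.1) is*
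$$\Theta(\varepsilon^{-2\alpha/s}).$$
*In particular it is $\Theta(\varepsilon^{-2})$ whenever $\alpha>r_*$. For $\alpha=r_*$ its order lies between $\varepsilon^{-2}$ and $\varepsilon^{-2}|\log\varepsilon|^2$. The lower bounds hold for Gaussian samples.*

*Proof.* *Lower bound.* Take family (a) with width $h$, and compare the instance with all bits zero to that with all bits one. The functions differ by $O(h^\alpha)$, and by (4.1) the integrals differ by at least $ch^s$. Let the samples be Gaussian with covariance $(\sigma^2/k)\mathrm{Id}$. An algorithm of expected cost $W$ then has transcript divergence $O(Wh^{2\alpha})$. Take $h$ to be a small multiple of $W^{-1/(2\alpha)}$. The testing argument of Theorem 4.3 gives $\varepsilon\gtrsim W^{-s/(2\alpha)}$.

*Upper bound.* If $\alpha\le r_*$, apply Theorem 3.3 with $\gamma=2\alpha$. Now let $\alpha>r_*$, so that $s=\alpha$. Perform steps 1 and 2 of Algorithm 1, at cost $O(\varepsilon^{-2})$. We clip the final output as before, so we may assume that the tube carries $\mathcal L_0$. Put $e=\mathcal G[u_{\ell_0}]$. By Lemma 3.2, all moments of $e(y)$ are bounded. In $L^2$,

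$$J(u)=J(u_{\ell_0})+\int_{\mathcal N}e\cdot(u-u_{\ell_0})\,d\pi+\sum_{\ell>\ell_0}\int_0^1\!\!\int_{\mathcal N}(\Delta_\ell-e\cdot v_\ell)\,d\pi\,d\theta.\tag{5.2}$$

Consider the last sum first. By (3.2),
$$\|\Delta_\ell-e\cdot v_\ell\|_2\lesssim h_{\ell_0}^{\alpha-n}h_\ell^\alpha.$$
The terms with $\ell>L$ total $O(\varepsilon)$. Estimate each of the others from $\lceil\varepsilon^{-2}h_\ell^{2\alpha}/L\rceil$ random points. The cost is $O(\varepsilon^{-2}+h_L^{-2\alpha})=O(\varepsilon^{-2})$. The mean square error is $O(L^2h_{\ell_0}^{2(\alpha-n)}\varepsilon^2)$. This is $O(\varepsilon^2)$, because $L\asymp|\log\varepsilon|$ and $h_{\ell_0}$ is of the order of a positive power of $\varepsilon$.

For the linear term in (5.2) we use a much sparser hierarchy. Put $\delta_0=h_{\ell_0}^\alpha$ and $\delta_{j+1}=\delta_j^\nu$, and let $j_*$ be the first index with $\delta_{j_*}^\nu\le\varepsilon$. Since $\delta_0\asymp\varepsilon^{2\alpha/(2\alpha+m)}$, the index $j_*$ is bounded independently of $\varepsilon$. Also $\delta_j\ge\varepsilon$ for $j\le j_*$, once $\varepsilon$ is small.

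Let $\bar T_j(y)$ be the average of $\lceil(\delta_{j-1}/\delta_j)^2\rceil$ independent copies of $T_{\delta_{j-1}}(y)$. It costs $O(\delta_j^{-2})$, and Lemma 5.2 gives
$$\|\bar T_j(y)-u(y)\|_2\lesssim\delta_{j-1}^\nu+\delta_j=2\delta_j.$$
With $Y\sim\pi$ and fresh calls, define
$$X_0=e(Y)\cdot\big(T_{\delta_0}(Y)-u_{\ell_0}(Y)\big),\qquad X_j=e(Y)\cdot\big(T_{\delta_j}(Y)-\bar T_j(Y)\big)\quad(1\le j\le j_*).$$

Each $X_j$ costs $O(\delta_j^{-2})$ and satisfies $\|X_j\|_2\lesssim\delta_j$. Here we use that $e$ is independent of the fresh calls given $Y$, and Hölder's inequality for $e\cdot(u-u_{\ell_0})$. Given $u_{\ell_0}$, the means of the $X_j$ telescope to
$$\int_{\mathcal N} e\cdot(\mathbb ET_{\delta_{j_*}}-u_{\ell_0})\,d\pi.$$
In $L^2$, this differs from the linear term by $O(\delta_{j_*}^\nu)=O(\varepsilon)$.

Average $\lceil\delta_j^2/\varepsilon^2\rceil$ conditionally independent copies of each $X_j$. Each average has sampling error $O(\varepsilon)$ and cost $O(\varepsilon^{-2})$, and there are boundedly many of them. ∎

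Comparison with Theorem 4.3 shows that, for $\beta=1/2$ and $\alpha>r_*$, allowing biased evaluations raises the complexity by exactly the factor $|\log\varepsilon|^2$.

### 5.2 Coarea Integrals

For a smooth weight $g(x)$ that does not vanish identically on $D$, consider
$$I_{\rm co}(f)=\int_{\mathcal L_0}\frac{g}{\sqrt{\det(Df\,Df^{\mathsf T})}}\,d\mathcal H^m.$$
If a random point $X$ has density $g$, this is the density of $f(X)$ at zero. Ratios of such integrals give expectations conditional on $f(X)=0$. They depend on the normal derivative of $f$, which cannot be integrated by parts along $\mathcal L_0$.

**Theorem 5.4.** *Let $\alpha>1$. Under Assumptions 2.1, 2.2 and 5.1 and the further condition $\|f\|_{C^\alpha(\mathbb R^d)}\le A$, for a large class, the complexity of $I_{\rm co}$ is $\Theta(\varepsilon^{-2\alpha/(\alpha-1)})$.*

*Proof.* Select a tube and clip the output as before. By the coarea formula and a change of variables,
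$$I_{\rm co}(f)=\int_{\mathcal N}\frac{H(y,u(y))}{|\det B(y)|}\,d\pi(y),$$
where $H$ is $g\circ\Xi$ times the Jacobian of $\Xi$ relative to $d\pi\,dt$.

Let $Z=Z_{h^\alpha}(y)$ for small $h$. Differentiate $t\mapsto f(\Xi(y,t))$ at $Z$ by a difference formula of step $h$ that is exact on polynomials of degree $n$, using $M=\lceil h^{-2\alpha}\rceil$. Project the result onto $\mathcal B$. Truncation, noise and the displacement $Z-u(y)$ each contribute $O(h^{\alpha-1})$ to the $L^2$ error of this estimate of $B(y)$.

The integrand is Lipschitz in $(t,B)$ on $\{|t|\le1\}\times\mathcal B$. We therefore obtain estimates $G_\ell(y)$ of it with $L^2$ error $O(h_\ell^{\alpha-1})$ at cost $O(h_\ell^{-2\alpha})$, where $h_\ell=2^{-\ell}h_0$. Sample $G_0(Y)$ and the differences $G_\ell(Y)-G_{\ell-1}(Y)$ with the allocation (2.6), taken over $0\le\ell\le L$ with $s=\alpha-1$ and $\gamma=2\alpha$. The calculations of Section 3 give error $O(\varepsilon)$ at cost $O(\varepsilon^{-2\alpha/(\alpha-1)})$.

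For the lower bound, construct $f_0$ as in Section 4.1, in a Cartesian chart centred at a point where $g\ne0$. Let
$$f_1=f_0+h^\alpha\phi(y)\psi(t/h).$$
Here $\phi\ge0$ is a fixed nonzero smooth bump with small support, and $\psi\in C_c^\infty(\mathbb R^k;\mathbb R^k)$ is the identity near zero. The perturbation is bounded in $C^\alpha$ and is $O(h^{\alpha-1}|t|)$. So for small $h$ the function $f_1$ is admissible and has the same zeros as $f_0$.

On the flat piece, $B$ changes from $\mathrm{Id}$ to $(1+h^{\alpha-1}\phi)\mathrm{Id}$. Hence $|I_{\rm co}(f_1)-I_{\rm co}(f_0)|\asymp h^{\alpha-1}$, while $|f_1-f_0|\lesssim h^\alpha$. The Gaussian testing argument of Theorem 5.3 gives $\varepsilon\gtrsim W^{-(\alpha-1)/(2\alpha)}$. ∎

## 6 Conclusions

The first variation determines the optimal cost exponent of every integral (1.1) over a nondegenerate noisy level set, in every codimension and at every noise rate. For Monte Carlo evaluations this exponent is free of the dimension. Once the smoothness exceeds the order of the first variation, the whole integral has the same order of cost as one value of $f$. Coarea integrals never reach that rate at finite smoothness.

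The power of the logarithm remains open in the exceptional case of Theorem 4.3 and at $\alpha=r_*$ in Theorem 5.3. Our constants depend on the dimension and have not been tested numerically. We have not treated level sets that are singular or meet $\partial D$. The lower bounds concern independent calls, and do not apply to models that provide common random numbers with smooth sample paths.
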